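# Finite-Round Decoded Message Passing under Fast Fading: Orthogonal Access with Scheduled Association Is DoF-Optimal for Every Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Caire asked whether orthogonal access achieves the degrees-of-freedom (DoF) region of every uplink topology when base stations exchange decoded messages and users do not know the channel. We show that it does, provided that the fading is independent across links and time, with bounded density and second moment, and that the cell association may be scheduled together with the decoding order. The converse is information-theoretic. It covers nonlinear codes, message splitting, the forwarding of any channel-independent function of the messages, and $o(\log P)$ decoding steps at signal-to-noise ratio $P$.

The result follows from a capacity theorem under the same fading. For arbitrary link gains and numbers of users, base stations and antennas, the capacity region of each fixed decoding order is within $O(\log\log P)$ bits of an explicit polytope. Superposition coding with successive cancellation achieves this polytope within a constant. Examples show that neither the scheduled association nor the bound on the number of steps can be dropped. Finally, with single antennas and almost all link-strength exponents, message passing approaches the generalized DoF region of joint processing as the number of steps grows.

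## I. Introduction

Base stations in a cellular uplink can cooperate without exchanging signal samples. One of them decodes a message and sends it over the backhaul, and the others subtract the corresponding interference [2]. Ntranos, Maddah-Ali and Caire [3] combined this mechanism with interference alignment based on channel state information at the transmitters (CSIT). At the other extreme of channel knowledge lies Jafar's topological interference management (TIM) [4], where the transmitters know only which links are present.

Yi and Caire [1] brought the two together. Their basic scheme, orthogonal access, activates a set of users whose conflict digraph is acyclic and decodes them in turn. They proved it optimal when certain packing and covering polytopes are integral. They left open whether it is optimal for every topology, or whether subspace alignment can do better.

In [1], base station $j$ decodes only user $j$. Singhal and El Gamal [5] let the network choose which base station decodes which user. They found the best zero-forcing schemes for locally connected networks with CSIT and limited backhaul. For fast fading without cooperation, repetition schemes were developed in [6], and the aligned images method of Davoodi and Jafar [7] determines which topologies support half a DoF per user [8]. We know of no earlier converse for decoded message passing that is tight for all topologies.

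This paper gives one for fast fading. With a fixed association, orthogonal access can be beaten (Example 1). However, whatever a code gains in this way is matched by orthogonal access under other associations. Informally, a base station cannot decode information at some signal level without resolving everything it hears at and above that level. If it may forward what it has resolved, then each level of each time slot is peeled in a triangular order, and this is orthogonal access.

The results are arranged as follows.

1. Section III gives the DoF region of every fast-fading topology with $o(\log P)$ decoding steps and scheduled association (Theorem 1). It also shows that, under fast fading, the inner bound of [1] for regular networks is tight.
2. Section IV treats arbitrary link gains under the same fading. It determines the capacity region of each fixed decoding order within a doubly logarithmic gap (Theorem 2).
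3. Section V shows that the bound $o(\log P)$ is sharp. It also shows that, for single antennas and generic link strengths, message passing has the generalized DoF region of joint processing (Theorem 3).

The proofs are in the Appendix.

**Notations.** Logarithms are binary, $[n]=\{1,\dots,n\}$, and $x(\mathcal I)=\sum_{i\in\mathcal I}x_i$. The vector $(R-\gamma)^+$ has entries $\max\{R_i-\gamma,0\}$. We write $|k|$ for the sum of the entries of a nonnegative integer vector $k$. For a set function $\rho$,
$$\mathscr P(\rho)=\{R\ge0:\ R(\mathcal I)\le\rho(\mathcal I)\text{ for all }\mathcal I\}.$$

## II. System Model

### A. Channel Model

There are $K$ users and $J$ base stations. User $i$ has $M_i$ antennas. Base station $j$ has $N_j$ antennas and hears a nonempty set $\mathcal T_j$ of users:
$$Y_j(t)=\sum_{i\in\mathcal T_j}2^{a_{ji}}\,\mathbf G_{ji}(t)X_i(t)+Z_j(t),\qquad t\in[n]. \tag{1}$$
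The noise is white and standard complex Gaussian, and $\frac1n\sum_t\mathbb E\|X_i(t)\|^2\le1$.

Throughout, *fast fading* means the following.

- The entries of all the matrices $\mathbf G_{ji}(t)$ are independent, and their laws do not depend on $t$.
- Each entry has a density on $\mathbb C$ bounded by $\kappa$ and a second moment at most $\kappa$, where $\kappa\ge1$.

Rayleigh and Rician fading qualify. The base stations know the collection $\mathcal G$ of all fading matrices. The users know only the gains and the law of $\mathcal G$.

The exponents $a_{ji}$ are integers. This loses nothing, since a factor in $[1,2)$ can be absorbed into $\mathbf G_{ji}$ if $\kappa$ is replaced by $4\kappa$. We put $a_{ji}=-\infty$ for absent links and $A=\max\{1,\max_{j,i}a_{ji}\}$.

The letter $c$ denotes constants, which may change from line to line. They depend only on $K$, $\kappa$ and the largest number of antennas.

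### B. Problem Statement

User $i$ encodes a uniform message $W_i$ of rate $R_i$. The messages are independent, and $W=(W_1,\dots,W_K)$.

A *decoding order* is a sequence $\pi=(j_1,\dots,j_S)$ of base stations, with repetitions allowed. A code specifies functions $U_s=\varphi_s(W)$, $s\in[S]$, which together determine $W$. In step $s$, base station $j_s$ estimates $U_s$ from $Y_{j_s}^n$, $\mathcal G$ and the earlier estimates. It then passes its estimate to all base stations.

A rate tuple is achievable if the probability that some estimate is wrong tends to zero as $n\to\infty$. The closure of the set of achievable tuples is $\mathscr C^\pi$.

The protocol of [1] is the case where $\pi$ is a permutation and $U_s=W_{j_s}$. The present model also includes message splitting and compute-and-forward [9] with prescribed equations. The functions $\varphi_s$ may not depend on $\mathcal G$. This is what separates decoded messages from quantized observations.

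For asymptotic statements, the fading law is fixed and link $(j,i)$ has amplitude gain $P^{\alpha_{ji}/2}$, with $\alpha_{ji}>0$. The *TIM setting* is the case where every present link has $\alpha_{ji}=1$.

**Definition 1 (DoF Regions).** $\mathscr D^\pi$ is the closure of the set of limits of $R(P)/\log P$ as $P\to\infty$, with $R(P)\in\mathscr C^\pi$. The region $\mathscr D$ is defined in the same way, except that $\pi$ is arbitrary and may depend on $P$, subject to $S=o(\log P)$.

In particular, $\mathscr D$ includes the time sharing among decoding orders used in [1].

## III. The Optimality of Orthogonal Access

### A. What Is Scheduled Association?

**Definition 2 (Acyclic Association).** An acyclic association is a sequence of user and base station pairs $(i_1,j_1),\dots,(i_r,j_r)$ such that $i_s\in\mathcal T_{j_s}$, and $i_s\notin\mathcal T_{j_p}$ whenever $p<s$.

Suppose only $i_1,\dots,i_r$ transmit. Then $j_s$ hears only $i_s$ and users that have already been decoded, so each active user obtains one DoF. The acyclic sets of [1] are the case $i_s=j_s$. *Orthogonal access with scheduled association* is time sharing among acyclic associations.

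With several antennas, a base station can serve several streams. For a sequence $\sigma=(j_1,\dots,j_r)$, let
$$\mathcal F_s=\mathcal T_{j_s}\setminus\bigcup_{p<s}\mathcal T_{j_p}$$
be the set of users first heard in step $s$, and put
$$\mathscr O_\sigma=\Big\{d:\ 0\le d_i\le M_i,\quad d(\mathcal F_s)\le N_{j_s}\ \forall s,\quad d_i=0\ \text{for } i\notin\textstyle\bigcup_s\mathcal F_s\Big\}.$$

### B. The DoF Region

**Theorem 1 (Optimality of Orthogonal Access).** In the fast-fading TIM setting, for every topology and all numbers of antennas,
$$\mathscr D^\pi=\operatorname{conv}\bigcup_{\sigma\text{ a subsequence of }\pi}\mathscr O_\sigma,\qquad 
\mathscr D=\operatorname{conv}\bigcup_{\sigma\text{ a permutation of }[J]}\mathscr O_\sigma .$$
With single antennas, $\mathscr D$ is the convex hull of the indicator vectors of the user sets of acyclic associations. Orthogonal access with scheduled association therefore achieves the whole region $\mathscr D$.

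*Proof.* See Appendix E.

**Remark 1.** With single antennas, each weighted sum of DoF is maximized by one static association and one pass of decoding, exactly as in the scheme of [1]. The sum DoF is the size of a largest uniquely restricted matching [10] of the bipartite topology. ◊

Theorem 1 is also an outer bound for fixed association, and it closes a case for which [1] gives only an inner bound.

**Corollary 1.** Under fast fading, the single-antenna regular network $\mathcal T_j=\{j,\dots,j+L-1\}\bmod K$, with $L\le K$, has symmetric DoF $(K-L+1)/K$. This holds both in $\mathscr D$ and under the protocol of [1].

Indeed, only the first user of an acyclic association lies in $\mathcal T_{j_1}$, so there are at most $K-L+1$ pairs. Achievability is [1, Corollary 3].

### C. Can the Association Be Kept Fixed?

**Example 1.** Take five single-antenna cells with $\mathcal T_j=\{j-1,j,j+1\}\bmod 5$. With fixed association, acyclic sets have at most two users, so orthogonal access gives symmetric DoF $2/5$.

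A repetition scheme of the kind used in [6] does better. Users 2 and 5 transmit in one slot, and users 1 and 3 in another. User 4 sends the same symbol in both. Decoding proceeds as follows.

- Base stations 1 and 2 each have a clean slot.
- After removing user 2, base station 3 has two equations in the symbols of users 3 and 4.
- After removing user 3, base station 4 has a clean slot.
- After removing user 4, so does base station 5.

Every user obtains $1/2$. This exceeds the value $2/5$ stated in [1, Theorem 8], whose proof applies inclusion–exclusion to dimensions of subspaces. With scheduled association, orthogonal access gives $3/5$. This is optimal by Corollary 1, since the topology is regular after relabeling the base stations. ◊

## IV. Capacity within a Doubly Logarithmic Gap

### A. Layered Access

With unequal gains, the users are scheduled over power levels as well as over time. Fix $\pi=(j_1,\dots,j_S)$ and thresholds $\mathbf k=(k_1,\dots,k_S)\in\{0,\dots,A\}^S$. In step $s$, base station $j_s$ decodes everything that still reaches it above amplitude $2^{k_s}$.

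The undecoded part of the signal of user $i$ then has amplitude $2^{\ell_i^s}$, where
$$\ell_i^0=0,\qquad \ell_i^s=\min\{\ell_i^{s-1},\,k_s-a_{j_si}\},\qquad \Delta_i^s=\ell_i^{s-1}-\ell_i^s. \tag{2}$$
Thus user $i$ occupies $\Delta_i^s$ levels above the threshold. A level carries two bits per spatial dimension, so we define
$$\rho_s^{\mathbf k}(\mathcal I)=2\sum_{u\ge1}\min\Big\{N_{j_s},\ \sum_{i\in\mathcal I:\ \Delta_i^s\ge u}M_i\Big\},\qquad \rho^{\mathbf k}=\sum_{s=1}^S\rho_s^{\mathbf k}. \tag{3}$$

**Definition 3 (Layered Access Polytope).** $\mathscr L^\pi=\operatorname{conv}\bigcup_{\mathbf k}\mathscr P(\rho^{\mathbf k})$.

**Theorem 2 (Approximate Capacity).** For every fast-fading network (1) and every decoding order $\pi$ of length $S$:

- (a) if $R\in\mathscr L^\pi$, then $(R-cS)^+\in\mathscr C^\pi$;
- (b) if $R\in\mathscr C^\pi$, then $\big(R-cS\log(2+A/S)\big)^+\in\mathscr L^\pi$.

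*Proof.* See Appendix C for (b) and Appendix D for (a).

For fixed $S$, the gap is $O(\log\log P)$ with $P=4^A$, uniformly over topologies and gains.

### B. Why Does Alignment Not Help?

The converse rests on a description of what one receiver learns from an arbitrary input.

For a complex vector $x$ and an integer $\ell$, put $[x]_\ell=\lfloor2^{-\ell}x\rfloor$, where the floor acts on each real and imaginary part. Note that $[x]_\ell$ determines $[x]_{\ell'}$ for $\ell'\ge\ell$. For a sequence $V=(V(t))_{t\in[n]}$ and a *profile* $k\in\mathbb Z^n$, put $[V]_k=([V(t)]_{k(t)})_t$.

**Lemma 1.** Let $Y(t)=\mathbf G(t)V(t)+Z(t)$, with fast-fading $N\times D$ matrices $\mathbf G(t)$. Let $V$ be finitely supported and independent of the fading and noise. Suppose $[V]_m$ is constant for a fixed profile $m\ge0$, and fix $0<\delta\le1$.

Consider random profiles $0\le k\le m$ such that $(V,k)$ is independent of the fading and noise, and put
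$$\Phi(k)=H(k,[V]_k)+2N\,\mathbb E|k|,\qquad \lambda(k)=\delta\,\mathbb E|m-k|+n\log\frac2\delta .$$
Then, with $c$ depending only on $N$, $D$ and $\kappa$:

- (i) every such $k$ satisfies $H(k)\le\lambda(k)$;
- (ii) every such $k$ satisfies $I(V;Y^n\mid\mathcal G)\le\Phi(k)+cn$;
- (iii) some function $k$ of $V$ satisfies $I(V;Y^n\mid\mathcal G)\ge\Phi(k)-2\lambda(k)-cn$.

*Proof.* See Appendix B.

**Remark 2.** The lemma says that the receiver resolves the individual inputs above some profile, and that its signal space is saturated below that profile. Part (iii) is a collision estimate in the tradition of aligned images [7] and Kaufman's projection argument [11]. For linear precoders, a related criterion in terms of subsets of time slots appears in [12].

In the converse, a genie reveals the resolved part after each step, much as in the density-restoring partitions of [13]. The main point is that the genie's profiles, read at any single time slot, form the thresholds of a layered access scheme. ◊

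## V. Discussion: How Much Does Interaction Buy?

### A. Logarithmically Many Steps Change the DoF

**Example 2.** Take two fully connected single-antenna cells in the TIM setting. Theorem 1 gives sum DoF 1. Let the direct coefficients be uniform on $1\le|g|^2\le2$, and the cross coefficients uniform on $|g|^2\le1/8$.

Fix $L\le\log P-2$. Each user superposes Gaussian layers of powers $2^{-1},\dots,2^{-L}$, and user 1 adds a last layer of power $2^{-L}$. The base stations alternate, each decoding and passing the next layer of its own user.

When layer $r\le L$ is decoded, the later layers of the same user have total power at most $2^{-r}$. The undecoded layers of the other user have total power at most $2^{1-r}$. The signal-to-interference-plus-noise ratio is therefore at least
$$\frac1{2^r/P+1+1/4}\ge\frac23 .$$
The last layer carries at least $\log P-L$ bits. With $S=2L+1$ steps, the sum rate is at least
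$$2L\log\tfrac53+\log P-L\ \ge\ \log P+0.47L.$$
Hence, for every $\varepsilon>0$, Theorem 1 fails if $\varepsilon\log P$ steps are allowed. ◊

### B. Generic Link Strengths

In Example 2 each step gains a constant number of bits. When the exponents $\alpha_{ji}$ differ, a step can gain a fraction of $\log P$.

Call $\alpha$ *generic* if the alternating sum of the exponents around every cycle of the bipartite topology is nonzero. This excludes finitely many hyperplanes. Let $f(\mathcal I)$ be the largest total $\alpha$-weight of a matching between base stations and users in $\mathcal I$.

**Theorem 3 (Generic Strengths).** For single antennas, fast fading and generic $\alpha$, we have $\mathscr D=\mathscr P(f)$. This is also the generalized DoF region when all received signals are processed jointly. Each of its points is approached arbitrarily closely by decoding orders that do not depend on $P$.

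*Proof.* See Appendix F.

With single antennas, the DoF loss of decoded message passing relative to joint processing is thus caused entirely by ties among link strengths. In the TIM setting every cycle is tied, and Theorem 1 gives the loss exactly.

## VI. Conclusion

Under fast fading, superposition coding with successive cancellation comes within $O(\log\log P)$ bits of the capacity region of decoded message passing, for every network and every fixed decoding order. In the TIM setting, orthogonal access with scheduled association is consequently DoF-optimal for every topology, among all schemes with $o(\log P)$ steps.

The converse uses the independence of the fading over time, and it does not cover the constant channels of [4]. We do not know whether the doubly logarithmic gap can be replaced by a constant. With $\Theta(\log P)$ steps the DoF region can be larger, as Example 2 shows, and we have not determined it.

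## Appendix

### A. Polymatroids

A *rank function* is a nondecreasing submodular set function with $\rho(\emptyset)=0$. The functions in (3) are sums of truncated additive functions, so they are rank functions. We use two standard consequences of Edmonds' greedy algorithm [14, Ch. 44].

**(P1)** For rank functions $\rho_r$ and $\theta_r\ge0$, we have $\mathscr P(\sum_r\theta_r\rho_r)=\sum_r\theta_r\mathscr P(\rho_r)$.

**(P2)** Every point of $\mathscr P(\rho)$ is dominated by a convex combination of greedy vertices. After relabeling the users, a greedy vertex has the form $d_i=\rho([i])-\rho([i-1])$.

We also need an elementary fact.

**(P3)** If $R\ge0$, $\gamma\ge0$ and $R(\mathcal I)\le\rho(\mathcal I)+\gamma$ for all $\mathcal I$, then $(R-\gamma)^+\in\mathscr P(\rho)$.

To see this, apply the hypothesis to $\{i\in\mathcal I:R_i>\gamma\}$ and use monotonicity.

### B. Proof of Lemma 1

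Let $\mathcal B$ be the set of profiles $0\le k\le m$, and put
$$q(k)=(\delta/2)^n\,2^{-\delta|m-k|}.$$
Since $1-2^{-\delta}\ge\delta/2$, we have $\sum_{k\in\mathcal B}q(k)\le1$. Also $\lambda(k)=\mathbb E\log(1/q(k))$. Gibbs' inequality gives (i).

*Proof of (ii).* Let $Q=(k,[V]_k)$. Then
$$I(V;Y^n\mid\mathcal G)\le H(Q)+I(V;Y^n\mid\mathcal G,Q).$$
Given $Q$ and $\mathcal G$, subtract $2^{k(t)}\mathbf G(t)[V(t)]_{k(t)}$ from $Y(t)$. The remaining input has squared norm at most $2D\,4^{k(t)}$. Given $Q$, each entry of the remaining output therefore has second moment at most $1+2D^2\kappa\,4^{k(t)}$. The Gaussian entropy bound yields
$$I(V;Y^n\mid\mathcal G,Q)\le2N\,\mathbb E|k|+nN\log(1+2D^2\kappa).$$

*Proof of (iii).* Let $\|x\|_\infty$ be the largest absolute value of a real or imaginary part of an entry of $x$. For fixed $k\in\mathcal B$ and $v$ in the support of $V$, define
$$\mu_k(v)=\mathbb P\big([V]_k=[v]_k\big),\qquad \nu_k(v)=\mathbb P\big(\|V(t)-v(t)\|_\infty\le2^{k(t)}\ \forall t\big).$$
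The second event is contained in the union of the $9^{Dn}$ quantization cells equal or adjacent to the cell of $v$. Summing over the cells gives
$$\mathbb E\,\frac{\nu_k(V)}{\mu_k(V)}\le9^{Dn}. \tag{4}$$

Let $\phi$ be the noise density on $\mathbb C^N$. For $x\in\mathbb C^D$, let $b$ be the least nonnegative integer with $\|x\|_\infty\le2^b$. We claim that
$$\mathbb E\,\phi\big(\mathbf G(t)x+Z(t)\big)\le(4\kappa)^N4^{-Nb}. \tag{5}$$
If $b=0$, this follows from $\phi\le1$. Otherwise, some entry of $x$ has modulus above $2^{b-1}$. The entries of $\mathbf G(t)x+Z(t)$ are then independent, with densities at most $4\kappa\,4^{-b}$. Since $\phi$ integrates to one, (5) follows.

The conditional output density is
$$p(y\mid\mathcal G)=\sum_{v'}\mathbb P(V=v')\prod_t\phi\big(y(t)-\mathbf G(t)v'(t)\big).$$
Any $v,v'$ in the support satisfy $\|v(t)-v'(t)\|_\infty\le2^{m(t)}$. Apply (5) in each time slot, use independence over time, and group the $v'$ by the resulting profile. This gives
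$$\mathbb E\big[p(Y^n\mid\mathcal G)\,\big|\,V=v\big]\le(4\kappa)^{Nn}\sum_{k\in\mathcal B}4^{-N|k|}\nu_k(v). \tag{6}$$

Let $k^*(v)$ maximize $4^{-N|k|}\mu_k(v)/q(k)$ over $\mathcal B$, and let $F(v)$ be the maximum. The sum in (6) is at most
$$F(v)\sum_{k\in\mathcal B}q(k)\frac{\nu_k(v)}{\mu_k(v)}.$$
By (4), the second factor has mean at most $9^{Dn}$ when $v=V$. Apply Jensen's inequality first given $V$, and then to this factor. With $k^*=k^*(V)$, we obtain
$$h(Y^n\mid\mathcal G)\ge-\mathbb E\log F(V)-cn=2N\,\mathbb E|k^*|+\mathbb E\log\frac1{\mu_{k^*}(V)}-\lambda(k^*)-cn.$$

The weights $q(k)\,\mathbb P([V]_k=z)$ sum to at most one over the pairs $(k,z)$. By Gibbs' inequality,
$$H(k^*,[V]_{k^*})\le\lambda(k^*)+\mathbb E\log\frac1{\mu_{k^*}(V)}.$$
Combining the last two displays and subtracting $h(Z^n)\le cn$ proves (iii). ∎

### C. Proof of Theorem 2(b)

Since $\mathscr L^\pi$ is closed, we may assume that $R$ is achievable. By Fano's inequality, a sufficiently long code satisfies
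$$H(U_s\mid Y_{j_s}^n,\mathcal G,U_1,\dots,U_{s-1})\le n\qquad\text{for all }s. \tag{7}$$
Put $\delta=\min\{1,S/A\}$.

*Step 1: the genie.* We construct functions $E_0,\dots,E_S$ of $W$. For $s\ge1$, the variable $E_s$ will determine:

- $E_{s-1}$ and $U_s$;
- a threshold $k_s(t)\in\{0,\dots,A\}$ for every $t$;
- the quantized inputs $[X_i(t)]_{\ell_i^s(t)}$ for all $i,t$.

Here $\ell_i^s(t)$ and $\Delta_i^s(t)$ are computed from $k_1(t),\dots,k_s(t)$ by (2).

Let $E_0=([X_i(t)]_0)_{i,t}$. An integer random variable with second moment $v$ has entropy at most $\frac12\log(1+v)+c$. The power constraint and concavity therefore give $H(E_0)\le cn$.

Suppose $E_{s-1}$ has been defined. Write $j=j_s$, $N=N_j$, and
$$V(t)=\big(2^{a_{ji}}X_i(t)\big)_{i\in\mathcal T_j},\qquad m_s(t)=\max_{i\in\mathcal T_j}\big(\ell_i^{s-1}(t)+a_{ji}\big)^+\le A.$$
Then $E_{s-1}$ determines $m_s$ and $[V]_{m_s}$. Conditioning on a function of $W$ leaves $W$ independent of the fading and noise. We may therefore apply Lemma 1(iii) given each value of $(E_{s-1},U_s)$. This defines a profile $0\le k_s\le m_s$ as a function of $W$. Set
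$$E_s=\big(E_{s-1},\,U_s,\,k_s,\,[V]_{k_s}\big).$$
Since $[2^ax]_k=[x]_{k-a}$, the listed properties hold. Moreover,
$$m_s(t)-k_s(t)=\max_i\Delta_i^s(t). \tag{8}$$

Let $\lambda_s=\delta\,\mathbb E|m_s-k_s|+n\log(2/\delta)$. Averaging Lemma 1 over the conditioning gives $H(k_s\mid E_{s-1})\le\lambda_s$ and
$$I(V;Y_j^n\mid\mathcal G,E_{s-1},U_s)\ge H(k_s,[V]_{k_s}\mid E_{s-1},U_s)+2N\,\mathbb E|k_s|-2\lambda_s-cn. \tag{9}$$

*Step 2: the revealed information fits in the levels above $k_s$.* Let $k'$ be any function of $(E_{s-1},k_s)$ with $k_s\le k'\le m_s$, and put $Q'=(k',[V]_{k'})$. Lemma 1(ii), applied given $E_{s-1}$, yields
$$I(V;Y_j^n\mid\mathcal G,E_{s-1})\le H(Q'\mid E_{s-1})+2N\,\mathbb E|k'|+cn. \tag{10}$$

Given $\mathcal G$, the output depends on $W$ only through $V$. Hence the left side of (10) minus the left side of (9) equals $I(U_s;Y_j^n\mid\mathcal G,E_{s-1})$. By (7), this is at least $H(U_s\mid E_{s-1})-n$. Subtracting (9) from (10) thus gives
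$$H(E_s\mid E_{s-1})\le H(Q'\mid E_{s-1})+2N\,\mathbb E|k'-k_s|+2\lambda_s+cn.$$
Because $k'\ge k_s$, the variable $Q'$ is a function of $E_s$. Therefore
$$H(E_s\mid E_{s-1},Q')\le2N\,\mathbb E|k'-k_s|+2\lambda_s+cn. \tag{11}$$

*Step 3: subsets of users.* Fix $\mathcal I\subseteq[K]$. Let $b(t)$ be the number of integers $u\ge1$ for which
$$\sum_{i\in\mathcal I:\ \Delta_i^s(t)\ge u}M_i\ge N.$$
The left side is nonincreasing in $u$, so these integers are $1,\dots,b(t)$. Write $\mathbf k(t)=(k_1(t),\dots,k_S(t))$. Then (3) reads
$$\rho_s^{\mathbf k(t)}(\mathcal I)=2Nb(t)+2\sum_{i\in\mathcal I}M_i\big(\Delta_i^s(t)-b(t)\big)^+. \tag{12}$$

Choose $k'=k_s+b$. By (8), $k'\le m_s$, so Step 2 applies. Now condition on $E_{s-1}$, $k_s$ and $W_{\mathcal I^c}$. The signals of the users outside $\mathcal I$ are known. For $i\in\mathcal I\cap\mathcal T_j$, the value $[X_i(t)]_{\ell_i^{s-1}(t)}$ is known, so $[X_i(t)]_{k'(t)-a_{ji}}$ has at most $4^{M_i(\Delta_i^s(t)-b(t))^+}$ possible values. Consequently,
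$$H(Q'\mid E_{s-1},W_{\mathcal I^c})\le\lambda_s+2\,\mathbb E\sum_t\sum_{i\in\mathcal I}M_i\big(\Delta_i^s(t)-b(t)\big)^+.$$
Adding (11) and using (12), we find
$$H(E_s\mid E_{s-1},W_{\mathcal I^c})\le\mathbb E\sum_t\rho_s^{\mathbf k(t)}(\mathcal I)+3\lambda_s+cn. \tag{13}$$

*Step 4: summation.* Since $\ell_i^S(t)\ge-A$, equation (8) gives
$$\sum_s\big(m_s(t)-k_s(t)\big)\le\sum_i\sum_s\Delta_i^s(t)\le KA.$$
Hence
$$\sum_s\lambda_s\le n\big(\delta KA+S\log(2/\delta)\big)\le cnS\log(2+A/S).$$

The variable $E_S$ determines $W$, so $nR(\mathcal I)\le H(E_S\mid W_{\mathcal I^c})$. The chain rule and (13) now give
$$R(\mathcal I)\le\bar\rho(\mathcal I)+cS\log(2+A/S),\qquad \bar\rho=\frac1n\sum_t\mathbb E\,\rho^{\mathbf k(t)}.$$
The thresholds were constructed in Step 1 without reference to $\mathcal I$. Thus the same convex combination $\bar\rho$ of the functions $\rho^{\mathbf k}$ serves for every $\mathcal I$. By (P1), $\mathscr P(\bar\rho)\subseteq\mathscr L^\pi$, and (P3) completes the proof. ∎

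### D. Proof of Theorem 2(a)

Codes with the same order $\pi$ can be time-shared, and $x\mapsto(x-cS)^+$ is convex. It therefore suffices to treat $R\in\mathscr P(\rho^{\mathbf k})$ for one $\mathbf k$. By (P1), $R=\sum_sR^s$ with $R^s\in\mathscr P(\rho_s^{\mathbf k})$.

User $i$ splits its message into layers with independent Gaussian codebooks. Layer $s$ has covariance $(4^{\ell_i^{s-1}}-4^{\ell_i^s})\mathbf I/M_i$, so the total power is less than one. In step $s$, base station $j=j_s$ subtracts the earlier layers. It jointly decodes layer $s$ of all users with $\Delta_i^s>0$, treats the later layers as noise, and passes the decoded sub-messages.

Let $\mathbf G_j$ be its full fading matrix in one slot. Since $\ell_i^s+a_{ji}\le k_s$ and $k_s\ge0$, the noise plus interference has covariance at most $4^{k_s}(1+\|\mathbf G_j\|_F^2)\mathbf I$. A decoded layer arrives with nominal power at least $\frac34\,4^{k_s+\Delta_i^s}/M_i$ per transmit antenna.

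For a set $\mathcal I$ of decoded users, the multiple-access rate bound [15, Ch. 10] is therefore at least
$$\mathbb E\log\det\Big(\mathbf I+\xi\sum_{i\in\mathcal I}4^{\Delta_i^s}\mathbf G_{ji}\mathbf G_{ji}^*\Big),\qquad \xi=\frac{3}{4\,(\max_iM_i)(1+\|\mathbf G_j\|_F^2)}. \tag{14}$$

List each $\Delta_i^s$, $i\in\mathcal I$, with multiplicity $M_i$, and keep the $r=\min\{N_j,M(\mathcal I)\}$ largest. Twice their sum is $\rho_s^{\mathbf k}(\mathcal I)$. Let $\tilde{\mathbf G}$ be a fixed $r\times r$ submatrix of $\mathbf G_j$ on the corresponding columns. By the Cauchy–Binet formula, (14) is at least
$$\rho_s^{\mathbf k}(\mathcal I)+r\,\mathbb E\log\xi+\mathbb E\log|\det\tilde{\mathbf G}|^2.$$

Jensen's inequality gives $\mathbb E\log\xi\ge-c$. For the last term, write $\det\tilde{\mathbf G}=(g+z)\det\tilde{\mathbf G}'$. Here $g$ is a corner entry, $\tilde{\mathbf G}'$ is the complementary submatrix, and $z$ is independent of $g$. Since $\mathbb P(|g+z|^2\le x)\le4\kappa x$, induction on $r$ gives $\mathbb E\log|\det\tilde{\mathbf G}|^2\ge-c$.

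By (P3), step $s$ supports the rates $(R^s-c)^+$. Their sum over $s$ dominates $(R-cS)^+$. ∎

### E. Proof of Theorem 1

In the TIM setting, every present link has $a_{ji}=A=\lfloor\frac12\log P\rfloor$. For a sequence $\sigma$, we have $\mathscr O_\sigma=\mathscr P(\rho_\sigma)$, where
$$\rho_\sigma(\mathcal I)=\sum_s\min\{N_{j_s},M(\mathcal I\cap\mathcal F_s)\}.$$

Fix $\pi$ and $\mathbf k$. For a level $v\in[A]$, call step $s$ *active* if $k_s<v$, and let $\sigma(v)$ be the subsequence of $\pi$ formed by the active steps. For an active step, (2) shows that $\Delta_i^s\ge v-k_s$ exactly when $j_s$ hears user $i$ and no earlier active step does. Also $\Delta_i^s\le A-k_s$. Substituting $u=v-k_s$ in (3) therefore gives
$$\rho^{\mathbf k}=2\sum_{v=1}^A\rho_{\sigma(v)}.$$

Thresholds in $\{0,A\}$ give $\rho^{\mathbf k}=2A\rho_\sigma$ for any prescribed subsequence $\sigma$. By (P1),
$$\mathscr L^\pi=2A\cdot\operatorname{conv}\bigcup_{\sigma\text{ a subsequence of }\pi}\mathscr O_\sigma.$$
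We have $2A=\log P+O(1)$, and $S\log(2+A/S)=o(A)$ whenever $S=o(A)$. Theorem 2 thus gives the formula for $\mathscr D^\pi$. It also places $\mathscr D$ in the convex hull of all the regions $\mathscr O_\sigma$.

Deleting later occurrences of a base station does not change $\mathscr O_\sigma$, and appending a missing one can only enlarge it. So permutations suffice. Conversely, every permutation is a subsequence of the fixed order consisting of $J$ copies of $(1,\dots,J)$. This proves the formula for $\mathscr D$.

With single antennas, $\mathscr O_\sigma$ is a product of simplices. A vertex selects at most one user from each $\mathcal F_s$, and pairing that user with $j_s$ gives an acyclic association. Every acyclic association arises in this way from its own sequence of base stations. ∎

### F. Proof of Theorem 3

*Converse.* Even with joint processing, $R(\mathcal I)\le\mathbb E\log\det(\mathbf I+\mathbf B\mathbf B^*)$, where $\mathbf B$ is the channel matrix from $\mathcal I$ to all base stations [15, Ch. 10]. The determinant is the sum of the squared moduli of all minors of $\mathbf B$, including the empty one. Each minor is a signed sum over matchings, so the determinant has mean $O(P^{f(\mathcal I)})$. Jensen's inequality gives $d(\mathcal I)\le f(\mathcal I)$.

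*Achievability.* The function $f$ is submodular [16], and hence a rank function. By (P2) and time sharing over concatenated orders, it suffices to approach $d_i=f([i])-f([i-1])$. The procedure below resembles the auction algorithm for the assignment problem [17].

Choose $\eta>0$ so small that every alternating cycle sum has absolute value at least $K\eta$. User $i$ sends $L_i=(\lfloor d_i/\eta\rfloor-K)^+$ Gaussian layers. Their powers are $P^{-r\eta}/L_i$ for $0\le r<L_i$, and each has rate $\eta\log P-O(1)$.

At any stage of decoding, let $x_i/\eta$ be the number of layers of user $i$ already decoded, strongest first. Let $\mathcal A$ be the set of unfinished users. Then $0\le x_i\le d_i-K\eta$ for $i\in\mathcal A$. We claim that if $\mathcal A\ne\emptyset$, there are a base station $j$ and a user $i\in\mathcal A\cap\mathcal T_j$ with
$$\alpha_{ji}-x_i\ge\eta\quad\text{and}\quad \alpha_{ji}-x_i\ge\eta+\alpha_{ji'}-x_{i'}\ \text{ for all } i'\in(\mathcal A\cap\mathcal T_j)\setminus\{i\}. \tag{15}$$
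Base station $j$ can then decode the next layer of user $i$ by treating all other undecoded layers as noise.

Suppose the claim fails. Take a maximum-weight matching for $\mathcal A$, and let $i_0=\max\mathcal A$. By submodularity,
$$f(\mathcal A)-f(\mathcal A\setminus\{i_0\})\ge d_{i_0}\ge x_{i_0}+K\eta. \tag{16}$$
In particular, $i_0$ is matched.

Build a walk as follows. If $i_r$ is unmatched, stop. Otherwise let $j_r$ be its partner. If $\alpha_{j_ri_r}<x_{i_r}+\eta$, stop. If not, the failure of (15) gives a user $i_{r+1}\in\mathcal A\cap\mathcal T_{j_r}$, different from $i_r$, with
$$\alpha_{j_ri_r}-\alpha_{j_ri_{r+1}}<\eta+x_{i_r}-x_{i_{r+1}}. \tag{17}$$

Suppose the walk stops at $i_r$ before any user repeats. Rematch $j_p$ to $i_{p+1}$ for $p<r$, and drop the old edge at $i_r$ if there is one. The new matching avoids $i_0$. Summing (17) shows that it loses less than $x_{i_0}+K\eta$ in weight, contrary to (16).

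Otherwise the walk closes an alternating cycle. By (17), switching along this cycle loses less than $K\eta$. The loss is nonnegative because the matching has maximum weight. This contradicts the choice of $\eta$, and the claim follows.

All layers are therefore decoded in $\sum_iL_i$ steps, in an order independent of $P$. User $i$ obtains generalized DoF $L_i\eta\ge d_i-(K+1)\eta$. Letting $\eta\to0$ completes the proof. ∎
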